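# ON THE MISMATCH OF STEP SIZES IN LEARNING 2-PERSON ZERO-SUM MARKOV GAMES: THREE SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## Abstract

In Tanaka's algorithm for learning a zero-sum Markov game with average reward, both players use the same step sizes. We determine how far they may differ. Let the step sizes and the regularization have orders $n^{-\alpha}$ and $n^{-\sigma}$, subject to Tanaka's convergence conditions and $\alpha+\sigma<1$. Let the ratio of the two step sizes be $1+O(n^{-\kappa})$. The critical value of $\kappa$ is $\sigma$ for convergence in every game, and $\min\{\sigma,(1-\alpha)/2\}$ for convergence in almost every game. It is $\sigma/2$ for the time average of the mean square error to vanish in almost every game. At a completely mixed state we also find the exact constant in the first threshold. The counterexamples use oscillating step sizes, a completely mixed state and bounded noise.

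## 1. Introduction

This paper concerns the algorithm by which Tanaka [15], building on Nazin and Poznyak [11], lets two players learn optimal stationary strategies. A teacher runs relative value iteration and reports noisy payoffs of a modified matrix game at each state. Each player takes a projected gradient step of size $\gamma_n$, with a vanishing regularization $\delta_n$. The strategies converge with probability one and in mean square.

The players do not see each other's actions, but they share the sequence $\gamma_n$, as they still do in recent algorithms such as [3]. The role of this agreement is hidden in [15], where inequality (4.12) is stated for one player alone. That inequality is valid only after the corresponding expression for the other player is added, and the cross terms then cancel because the step sizes agree.

The closest work on unequal step sizes is that of Kannan and Shanbhag [7] and Koshal, Nedić and Shanbhag [9]. They prove convergence of regularized gradient methods in monotone games when the relative mismatch is small compared with $\delta_n$. Constant unequal step sizes are studied, for a different algorithm, in [6]. We know of no earlier result showing how much coordination the regularized method needs.

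We answer this for the power sequences (3.1) below, with $\gamma_n\asymp n^{-\alpha}$ and $\delta_n\asymp n^{-\sigma}$. Suppose that both step sizes are asymptotic to $\gamma_n$ and that their ratio is $1+O(n^{-\kappa})$. Either sequence would give convergence if it were shared.

| Conclusion | Holds for all such step sizes if | Fails for some if |
|---|---|---|
| Convergence in every game | $\kappa>\sigma$ | $\kappa\le\sigma$ |
| Convergence in almost every game | $\kappa>\min\{\sigma,\frac{1-\alpha}2\}$ | $\kappa<\min\{\sigma,\frac{1-\alpha}2\}$ |
| Vanishing time average of the mean square error in almost every game | $\kappa>\sigma/2$ | $\kappa<\sigma/2$ |

"Almost every" refers to the reward function, and the exceptional set depends on the step sizes. The failures occur at completely mixed states, with bounded noise. Thus the known order of coordination is necessary in the worst case, but when $\sigma>(1-\alpha)/2$ it can be relaxed by a power of $n$ for almost every game. Below the second threshold, a single pair of sequences defeats every game with a completely mixed state.

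Near an equilibrium the players form an oscillator, and a mismatch can drive it by parametric resonance, as in Meissner's equation [10]. Our positive results rest on a bound for the total resonance over all frequencies by the squared Hellinger distance between the two step size sequences. This bound is a trace formula of a type familiar in spectral theory [1, 5]. The contrast between all frequencies and almost all frequencies, and the use of random perturbations for sharpness, come from the theory of Schrödinger operators [4, 8, 13]. The main work is to carry these ideas through the projections and the noise.

Section 2 describes the game and the teacher. Section 3 treats the regularized matrix game and its oscillations. Section 4 formulates the algorithm and proves the three thresholds.

## 2. Preliminaries

A Markov game $(S,A,B,P,r)$ has finitely many states and actions, with at least two actions for each player at each state. If actions $i,j$ are chosen at state $l$, player II pays $r(l,i,j)$ to player I and the next state has law $P(\cdot\mid l,i,j)$. The criterion is the expected average reward. Throughout we impose the condition of [15].

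**ASSUMPTION.** There are $u\ge0$, $\alpha_0>0$ and $l^*\in S$ such that, from every initial state and under all Markov strategies, the state after $u+1$ transitions is $l^*$ with probability at least $\alpha_0$.

For $v\in\mathbb R^S$ put $V_l[v](i,j)=r(l,i,j)+\sum_{l'}P(l'\mid l,i,j)v_{l'}$. Writing val for the value of a matrix game, the teacher computes
$$v_l^{(n+1)}=\operatorname{val}V_l[v^{(n)}]-\operatorname{val}V_{l^*}[v^{(n)}].\tag{2.1}$$

**THEOREM 2.1.** *The iteration (2.1) converges geometrically to its unique fixed point $v^*$. Saddle points of the modified matrix games $V_l^*=V_l[v^*]$ form optimal stationary strategies.*

See [15, Theorems 2.1 and 2.2]. The fixed point is unique because $u+1$ iterations contract the span seminorm by the factor $1-\alpha_0$.

A matrix game is *regular* if it has a unique saddle point. It is *completely mixed* if, in addition, both optimal strategies have full support. We apply the same words to the state $l$ when they apply to $V_l^*$. We use two facts from [2].

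- In a regular game, every unused action does strictly worse than the value against the opponent's optimal strategy.
- The regular matrices form an open dense set. This set is semialgebraic, so its complement is null.

**THEOREM 2.2.** *For fixed $S,A,B,P$, the map $r\mapsto(V_l^*)_{l\in S}$ is a homeomorphism of Euclidean space with Lipschitz inverse.*

PROOF. Given matrices $(V_l)$, put $v_l=\operatorname{val}V_l-\operatorname{val}V_{l^*}$ and $r(l,i,j)=V_l(i,j)-\sum_{l'}P(l'\mid l,i,j)v_{l'}$. By Theorem 2.1 this Lipschitz map is the inverse of the stated map. It is a homeomorphism by invariance of domain. ∎

Hence a property of almost every family of matrices holds for almost every $r$. Also, if the players have equally many actions at $l$, the rewards for which $l$ is completely mixed form a nonempty open set.

## 3. Regularization and Oscillation of the Modified Matrix Game

Let $\gamma_n=\gamma_1n^{-\alpha}$, $\varepsilon_n=\varepsilon_1n^{-\beta}$ and $\delta_n=\delta_1n^{-\sigma}$ be positive, with $1/\varepsilon_1$ larger than every number of actions, and suppose that
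$$0<\sigma\le\beta<2\alpha-1,\qquad\alpha+\sigma<1.\tag{3.1}$$
These are conditions (a)–(g) of [15, Theorem 4.1] for power sequences, without the boundary case $\alpha+\sigma=1$. They imply $\beta<\alpha<1$ and $2\sigma<\alpha$.

Players I and II will use deterministic positive step sizes $a_n$ and $b_n$. We always assume that $a_n/\gamma_n\to1$ and $b_n/\gamma_n\to1$. Their *mismatch* is
$$\Delta_n=|a_n/b_n-1|.$$

Fix a state and write $V=V_l^*$, of size $m_1\times m_2$. Norms are Euclidean, and $C$ denotes constants that may depend on the game. Let $(p_n^\circ,q_n^\circ)$ be the saddle point of
$$p^{T}Vq-\tfrac12\delta_n(|p|^2-|q|^2)$$
over probability vectors with all coordinates at least $\varepsilon_n$.

**LEMMA 1** ([11]; see [15, Lemmas 1 and 2]). *The pair $(p_n^\circ,q_n^\circ)$ converges to a saddle point $(p^*,q^*)$ of $V$. Its increment from $n$ to $n+1$ is at most a constant times the sum of the absolute increments of $\varepsilon_n$, $\delta_n$ and $\varepsilon_n/\delta_n$.*

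The optimality conditions are
$$Vq_n^\circ-\delta_np_n^\circ=\text{const}\cdot\mathbf 1-\zeta_n,\qquad -V^Tp_n^\circ-\delta_nq_n^\circ=\text{const}\cdot\mathbf 1-\zeta_n'.$$
Here $\zeta_n\ge0$ is bounded, and $\zeta_n(i)>0$ only if $p_n^\circ(i)=\varepsilon_n$. If $V$ is regular, there is $\mu>0$ such that for large $n$
$$\begin{aligned}&p_n^\circ(i)\ge\varepsilon_n+\mu,\quad\zeta_n(i)=0&&\text{if }p^*(i)>0,\\&p_n^\circ(i)=\varepsilon_n,\quad\zeta_n(i)\ge\mu&&\text{if }p^*(i)=0.\end{aligned}\tag{3.2}$$
The same statements hold for $q_n^\circ$ and $\zeta_n'$.

Let $Q$ subtract from a vector the mean of its coordinates. Put
$$c_1=\frac{m_1}{m_1-1},\quad c_2=\frac{m_2}{m_2-1},\quad c=\min\{c_1,c_2\},\quad M=\sqrt{c_1c_2}\,QVQ.$$
On the space $\mathcal Z$ of pairs $(x,y)$ in which each vector has coordinate sum zero, define
$$J(x,y)=(My,-M^Tx),\qquad\Gamma_n(x,y)=(a_nx,b_ny),\qquad D(x,y)=(c_1x,c_2y).$$

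For regular $V$, let $P_0$ be the orthogonal projection of $\mathcal Z$ onto the pairs that vanish outside the supports of $p^*$ and $q^*$. Then $J_0=P_0JP_0$ has the form $(x,y)\mapsto(M_0y,-M_0^Tx)$. We call the nonzero singular values of $M_0$ the *frequencies* of $V$.

The singular value decomposition splits $\mathcal Z$ orthogonally into the kernel of $J_0$ and one plane for each frequency $\omega$. On this plane $\exp(\Gamma_nJ_0)$ acts as
$$R_n(\omega)=\exp\begin{pmatrix}0&\omega a_n\\-\omega b_n&0\end{pmatrix}.$$

If $V$ is completely mixed, then $J_0=J$, and $J$ is invertible. Indeed, suppose that $y$ has sum zero and $My=0$. Then $Vy$ is a constant vector, and it vanishes because $p^{*T}Vy=0$. So $q^*+ty$ is optimal for small $t$, which forces $y=0$. The same argument applies to $M^T$. In particular $m_1=m_2$, and the largest frequency is $c\lambda$, where
$$\lambda=\|QVQ\|.$$

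**LEMMA 2.** *Let $\mathcal N\subset(0,\infty)$ be null. For almost every $r$, every state is regular and has no frequency in $\mathcal N$.*

PROOF. Replacing a regular matrix $V$ by $tV$, with $t>0$, multiplies its frequencies by $t$. Integrate in polar coordinates and apply Theorem 2.2. ∎

For an interval $\mathcal I$ of stages, let $R_{\mathcal I}$ be the product of the $R_n$, with later factors on the left. For real $\omega$ it is a real matrix of determinant one, so it has the same norm as its inverse. Put
$$\mathcal H(\mathcal I)=\sum_{n\in\mathcal I}(\sqrt{a_n}-\sqrt{b_n})^2.$$

**LEMMA 3.**
$$\int_0^\infty\log\cosh\big(\log\|R_{\mathcal I}(\omega)\|\big)\frac{d\omega}{\omega^2}\le\frac\pi2\mathcal H(\mathcal I).$$

PROOF. The matrix $R_{\mathcal I}$ is the flow of $\dot x=\omega ay$, $\dot y=-\omega bx$, where $(a,b)=(a_n,b_n)$ for one unit of time for each $n\in\mathcal I$. Take $\operatorname{Im}\omega\ge0$ and start from $(x,y)=(1,-i)$. Then $\operatorname{Im}(x\bar y)$ starts at $1$, and
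$$\frac d{dt}\operatorname{Im}(x\bar y)=\operatorname{Im}\omega\,(a|y|^2+b|x|^2)\ge2\sqrt{ab}\,\operatorname{Im}\omega\,\operatorname{Im}(x\bar y).$$
Let $f(\omega)$ be the final value of $(x+iy)/2$, an entire function. Since $|x+iy|^2\ge4\operatorname{Im}(x\bar y)$, the function
$$h(\omega)=\log|f(\omega)|-\operatorname{Im}\omega\sum_{n\in\mathcal I}\sqrt{a_nb_n}$$
is nonnegative and harmonic in the upper half-plane, and continuous on its closure. It therefore dominates the Poisson integral of its boundary values:
$$\frac{h(it)}t\ge\frac1\pi\int_{\mathbb R}\frac{h(\omega)}{\omega^2+t^2}\,d\omega\qquad(t>0).$$
As $t\to0$ we have $f(it)=1+t\sum(a_n+b_n)/2+O(t^2)$, so the left side tends to $\mathcal H(\mathcal I)/2$.

For real $\omega$, the number $4|f(\omega)|^2$ is the sum of the squared entries of $R_{\mathcal I}$ plus twice its determinant. Hence $2|f|=\|R_{\mathcal I}\|+\|R_{\mathcal I}\|^{-1}$. Monotone convergence finishes the proof. ∎

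The next lemma uses the dyadic argument of Menshov and Rademacher.

**LEMMA 4.** *Let $0<t\le1$ and $m=\lfloor\log_2|\mathcal I|\rfloor+1$. The set of $\omega>0$ for which some initial segment $\mathcal I'$ of $\mathcal I$ has $\log\|R_{\mathcal I'}(\omega)\|>t$ has $d\omega/\omega^2$-measure at most $5m^2\mathcal H(\mathcal I)/t^2$.*

PROOF. For $0\le k<m$, cut $\mathcal I$ from the left into intervals of $2^k$ stages, discarding the remainder. Let $d_k(\omega)$ be the largest value of $\log\|R\|$ over these intervals.

An initial segment is a union of at most one interval of each size. On the set in question we therefore have $\sum_kd_k>t$, and convexity gives
$$\sum_k\log\cosh d_k\ge m\log\cosh(t/m)\ge t^2/(3m).$$
By Lemma 3, the integral of the left side is at most $m\pi\mathcal H(\mathcal I)/2$. ∎

## 4. Formulation of the Learning Algorithm and the Limits of Its Convergence

Write $V_n=V_l[v^{(n)}]$. At stage $n$ the players independently draw actions $i_n,j_n$ from $p_n,q_n$. They receive reports $\hat V_n^1$ and $\hat V_n^2$. Given the past and the actions, the reports have means $V_n(i_n,j_n)$ and $-V_n(i_n,j_n)$ and bounded variances. The update is
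$$\begin{aligned}p_{n+1}&=\Pi_{n+1}\big[p_n+a_nc_1\big(\hat V_n^1/p_n(i_n)-\delta_n\big)Q\mathbf e_{i_n}\big],\\q_{n+1}&=\Pi_{n+1}\big[q_n+b_nc_2\big(\hat V_n^2/q_n(j_n)-\delta_n\big)Q\mathbf e_{j_n}\big].\end{aligned}\tag{4.1}$$
Here $\mathbf e_i$ is a coordinate vector, and $\Pi_n$ projects onto the probability vectors with all coordinates at least $\varepsilon_n$. The initial strategies lie in the range of $\Pi_1$. For $a_n=b_n=\gamma_n$ this is algorithm (4.2) of [15].

We say that the algorithm *converges* at a state if $(p_n,q_n)\to(p^*,q^*)$ with probability one and in mean square. The teacher's sequence is deterministic, so the states can be studied separately.

Put
$$z_n=\big((p_n-p_n^\circ)/\sqrt{c_1},\ (q_n-q_n^\circ)/\sqrt{c_2}\big),$$
so that $|z_n|\le2$. Define $\tilde z_{n+1}$ like $z_{n+1}$, but with the vectors in square brackets in (4.1) in place of $p_{n+1},q_{n+1}$. Let $\mathcal F_n$ be the history before the actions of stage $n$. Taking conditional means in (4.1) gives
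$$\tilde z_{n+1}=z_n+\Gamma_n(Jz_n-\delta_nDz_n-w_n)+\xi_{n+1}+f_n,\tag{4.2}$$
where
$$w_n=(\sqrt{c_1}Q\zeta_n,\sqrt{c_2}Q\zeta_n'),\qquad E[\xi_{n+1}|\mathcal F_n]=0,\qquad E[|\xi_{n+1}|^2|\mathcal F_n]\le C\gamma_n^2/\varepsilon_n.$$
The term $f_n$ is the sum of the deterministic displacement of the regularized saddle point and the teacher's error. The latter is $O(\theta^n)$ for some $\theta<1$.

By Lemma 1 and (3.1), both $|f_n|$ and $\gamma_n^2/\varepsilon_n$ are $O(n^{-1-\nu})$ for some $\nu>0$. We write $\chi_n$ for deterministic terms of this order. Also,
$$\langle z_n,\Gamma_nw_n\rangle=a_n\sum_i\zeta_n(i)(p_n(i)-\varepsilon_n)+b_n\sum_j\zeta_n'(j)(q_n(j)-\varepsilon_n)\ge0.\tag{4.3}$$

We use the following consequence of the Robbins–Siegmund theorem [14]. If $W_n\ge0$ is adapted and, for some $t>0$ and all large $n$,
$$E[W_{n+1}|\mathcal F_n]\le(1-t\gamma_n\delta_n)W_n+\chi_n,\tag{4.4}$$
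then $W_n\to0$ with probability one.

Given $0<\tau\le1$, divide the stages into *blocks* $[N_j,N_{j+1})$, each as short as possible subject to $\sum\gamma_n\delta_n\ge\tau$. By (3.1),
$$N_j\asymp j^{1/(1-\alpha-\sigma)},\qquad N_{j+1}-N_j\asymp N_j^{\alpha+\sigma}\asymp N_j/j.\tag{4.5}$$
Put
$$\varphi_j(\omega)=\max_{N_j\le n\le N_{j+1}}\log\|R_{[N_j,n)}(\omega)\|.$$
The next lemma turns control of these linear products into a global estimate for the projected algorithm.

**LEMMA 5.** *Let $V$ be regular, let $0<\vartheta<1$, and let $\tau$ be sufficiently small in terms of $V$ and $\vartheta$. Call block $j$ calm if $\varphi_j(\omega)\le\vartheta c\tau$ for every frequency $\omega$. There is an adapted sequence with $\frac12|z_n|^2\le W_n\le2|z_n|^2$ that satisfies (4.4), with $t=1-\vartheta$, for all large $n$ in calm blocks.*

PROOF. Constants in this proof do not depend on $\tau$. In a calm block put
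$$\Phi_n=\exp(\Gamma_{n-1}J_0)\cdots\exp(\Gamma_{N_j}J_0),\qquad |z|_n^2=|\Phi_n^{-1}z|^2=\langle z,G_nz\rangle,$$
with $G_n$ symmetric. Then
$$G_n-I=P_0(G_n-I)P_0,\qquad\|G_n-I\|\le C\tau.\tag{4.6}$$

*The projection does not increase this norm.* Let $k=z_{n+1}-\tilde z_{n+1}$. Its first component is $Q\upsilon/\sqrt{c_1}$, where $\upsilon\ge0$, and $\upsilon(i)>0$ only if $p_{n+1}(i)=\varepsilon_{n+1}$. Let $s$ be the sum of $\upsilon(i)$ over the support of $p^*$. By (3.2), this component contributes at most $-\mu s/2$ to $\langle z_{n+1},k\rangle$. Its image under $P_0$ has norm at most $s$. The second component is similar, so
$$\langle z_{n+1},G_{n+1}k\rangle\le(-\mu/2+C\tau)|P_0k|\le0.$$
Expanding $|z_{n+1}-k|_{n+1}^2$ gives $|z_{n+1}|_{n+1}\le|\tilde z_{n+1}|_{n+1}$.

*The gradient step decreases it on average.* Write $z=z_n$. Since $|\exp(\Gamma_nJ_0)z|_{n+1}=|z|_n$, equation (4.2) gives
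$$E[|\tilde z_{n+1}|_{n+1}^2|\mathcal F_n]\le|z|_n^2+2\big\langle z,G_{n+1}\Gamma_n\big((J-J_0)z-\delta_nDz-w_n\big)\big\rangle+\chi_n.\tag{4.7}$$
Let $o_n$ be the total probability in excess of $\varepsilon_n$ on actions outside the optimal supports. By (3.2), $|z-P_0z|\le Co_n$ and $P_0w_n=0$. Hence (4.3) and (4.6) yield
$$\langle z,G_{n+1}\Gamma_nw_n\rangle=\langle z,\Gamma_nw_n\rangle\ge\tfrac12\mu\gamma_no_n.$$

The matrix $\Theta=G_{n+1}\Gamma_n-\gamma_nI$ commutes with $P_0$, and $\|\Theta\|\le C\tau\gamma_n$ for large $n$. Also, $J-J_0$ is skew-symmetric and $P_0(J-J_0)P_0=0$. Thus
$$\langle z,G_{n+1}\Gamma_n(J-J_0)z\rangle=\langle z,\Theta(J-J_0)z\rangle\le C\tau\gamma_n|z-P_0z|\le C\tau\gamma_no_n.$$
For small $\tau$ the term with $w_n$ absorbs this one. The remaining term of (4.7) gives
$$E[|z_{n+1}|_{n+1}^2|\mathcal F_n]\le\big(1-(2c-C\tau)\gamma_n\delta_n\big)|z_n|_n^2+\chi_n.$$

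Put $W_n=\exp\big(2\vartheta c\sum_{N_j\le i<n}\gamma_i\delta_i\big)|z_n|_n^2$ in calm blocks, and $W_n=|z_n|^2$ in the others. Inequality (4.4) follows within a calm block. It also holds at the last step, because at $n=N_{j+1}$ the formula of the old block gives at least $|z_n|^2=W_n$. ∎

For the counterexamples we use a special case of the noise allowed in [15].

**(N)** The errors in the reports are independent of each other, of the past and of the current actions. They have a common bounded distribution with mean zero and positive variance.

We take $a_n=\gamma_n(1+\eta_n)$ and $b_n=\gamma_n(1-\eta_n)$ with $|\eta_n|\le\frac12$. Unless specified otherwise, $\eta_n=0$.

Let $V$ be completely mixed and assume (N). Then $w_n=0$ for large $n$. Choose $\rho>0$ so small that, for large $n$, the condition $|z_n|\le\rho$ keeps all action probabilities bounded away from zero. Under this condition the projections are inactive, and
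$$z_{n+1}=T_nz_n+\xi_{n+1}+f_n,\qquad T_n=I+\Gamma_n(J-c\delta_nI),\tag{4.8}$$
$$|\xi_{n+1}|\le C\gamma_n,\qquad E[\langle v,\xi_{n+1}\rangle^2|\mathcal F_n]\ge\gamma_n^2|v|^2/C\quad(v\in\mathcal Z).\tag{4.9}$$
The lower bound is supplied by the errors in the reports alone.

Define the symmetric map $F(x,y)=(My,M^Tx)$. Then
$$T_n=e^{-c\gamma_n\delta_n}\exp\big(\gamma_n(J+\eta_nF)\big)+O(\gamma_n^2+\gamma_n\delta_n|\eta_n|).\tag{4.10}$$

The next lemma is an instance of the principle that noise prevents convergence to unstable points; compare [12].

**LEMMA 6.** *Let $V$ be completely mixed and assume (N). There is $\mu_0>0$ such that the following holds for all large $N$, uniformly in $(\eta_n)$. If $N\le n'<n''\le2N$ and $\|T_{n''-1}\cdots T_{n'}\|\ge N$, then*
$$\Pr\big(|z_n|>\rho\text{ for some }n\in[n',n'']\ \big|\ \mathcal F_{n'}\big)\ge\mu_0.$$

PROOF. Condition on $\mathcal F_{n'}$ and put $\Lambda_n=T_{n''-1}\cdots T_{n+1}$. Choose a unit vector $v$ with $|\Lambda_{n'}^Tv|\ge N/2$. Let $\hat\xi_{n+1}=\xi_{n+1}$ if $|z_n|\le\rho$. Otherwise let $\hat\xi_{n+1}$ be $\gamma_n$ times an independent uniform unit vector of $\mathcal Z$. Put
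$$X=\sum_{n'\le n<n''}\langle\Lambda_n^Tv,\hat\xi_{n+1}\rangle,\qquad s^2=\sum_{n'\le n<n''}\gamma_n^2|\Lambda_n^Tv|^2\ge N^{2-2\alpha}/C.$$
By (4.9) and Azuma's inequality, $EX=0$, $EX^2\ge s^2/C$ and $EX^4\le Cs^4$.

Suppose that $|z_n|\le\rho$ throughout the interval. Iterating (4.8) gives $|X+x_0|\le\rho+1$, where $x_0$ is $\mathcal F_{n'}$-measurable. Here we used that the teacher's errors contribute at most $CN\theta^N\exp(CN^{1-\alpha})\le1$.

On the other hand, $E(X+x_0)^2\ge s^2/C+x_0^2$ and $E(X+x_0)^4\le C(s^4+x_0^4)$. By the Paley–Zygmund inequality, $|X+x_0|\ge s/C$ with probability bounded below. For large $N$ this exceeds $\rho+1$. ∎

A *run of length $h$* is the shortest string of stages, from a given starting stage, with $\sum\gamma_n\ge h$. A *burst* with parameters $(k,\eta,h)$ consists of $2\lceil k^2/\eta\rceil$ consecutive runs of length $h$, on which $\eta_n$ is alternately $\eta$ and $-\eta$. From now on $N=2^k$.

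**LEMMA 7.** *Let $V$ be completely mixed and assume (N). Suppose that for every large $k$ the interval $[N,2N)$ contains a burst, and that as $k\to\infty$*
$$\eta\to0,\qquad c\lambda h=\frac\pi2+o(\eta),\qquad\liminf\frac\eta{\delta_N}>\frac\pi{2\lambda}.$$
*Then, with probability one, $|z_n|>\rho$ infinitely often.*

PROOF. Work in the plane of frequency $c\lambda$, which is invariant under every $T_n$. We have $\gamma_N=o(\eta)$. By (4.10), the product of the $T_n$ over a run is $\exp(-c\sum\gamma_n\delta_n)$ times
$$\begin{pmatrix}0&1\pm\eta\\-(1\mp\eta)&0\end{pmatrix}+o(\eta).$$
Apart from the scalar factors, a pair of runs therefore acts as $-\operatorname{diag}(1-2\eta,1+2\eta)+o(\eta)$. This matrix preserves the cone $|x|\le|y|$. Including the scalar factors, each pair multiplies $|y|$ in this cone by at least
$$\exp\big(2\eta-\pi\delta_N/\lambda-o(\eta)\big)\ge e^{\eta/C}.$$
The product over the burst has norm at least $e^{k^2/C}\ge N$. Apply Lemma 6 and the conditional Borel–Cantelli lemma. ∎

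We now prove the three thresholds. Part (a) of the first is essentially the known sufficient condition [7, 9].

**THEOREM 4.1.**

(a) *If $\Delta_n=o(\delta_n)$, the algorithm converges at every state of every game.*

(b) *At a completely mixed state it converges whenever $\limsup\Delta_n/\delta_n<\pi/\lambda$.*

(c) *Assume (N). For every completely mixed state and every $K>\pi/\lambda$, there are step sizes with $\limsup\Delta_n/\delta_n=K$ for which, with probability one, $(p_n,q_n)$ does not converge to $(p^*,q^*)$.*

PROOF. (a) The projections give $|z_{n+1}|\le|\tilde z_{n+1}|$. By (4.2) and (4.3),
$$E[|z_{n+1}|^2|\mathcal F_n]\le\big(1+\|M\|\,|a_n-b_n|-2\min\{a_n,b_n\}\delta_n\big)|z_n|^2+\chi_n.$$
Thus (4.4) holds for $|z_n|^2$, and $z_n\to0$ with probability one. Boundedness gives convergence in mean square, and Lemma 1 finishes the proof.

(b) The matrix $R_n(\omega)$ is the flow for time $(a_n+b_n)/2$ of
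$$\dot x=\omega(1+\eta)y,\qquad\dot y=-\omega(1-\eta)x,\qquad\eta=\frac{a_n-b_n}{a_n+b_n}.$$
In polar coordinates $(\varrho,\psi)$ these equations read
$$\dot\varrho/\varrho=\omega\eta\sin2\psi,\qquad\dot\psi=-\omega(1-\eta\cos2\psi).$$
The integral of $|\sin2\psi|$ over a quarter turn is $1$. So if $|\eta|\le\bar\eta<1$ during a time $t$, then $\log\varrho$ changes by at most
$$\frac{\bar\eta}{1-\bar\eta}\Big(\frac2\pi\omega(1+\bar\eta)t+1\Big).$$

Choose $K$ strictly between $\limsup\Delta_n/\delta_n$ and $\pi/\lambda$. By (4.5), on a late block we may take $\bar\eta=K\delta_{N_j}/2$ and $t=(\tau+o(1))/\delta_{N_j}$. Hence $\varphi_j(\omega)\le(K\lambda/\pi)c\tau+o(1)$ for every frequency. For $K\lambda/\pi<\vartheta<1$ all late blocks are calm, and Lemma 5 applies.

(c) For every large $k$, start a burst at stage $N$ with $\eta=K\delta_N/2$ and $h=\pi/(2c\lambda)$. It occupies $O(k^2N^{\alpha+\sigma})=o(N)$ stages. Thus $\limsup\Delta_n/\delta_n=K$, and Lemma 7 applies. ∎

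The step sizes in (c) are tuned to the game. The next theorem shows how large a mismatch is needed to disturb more than a null set of games.

**THEOREM 4.2.**

(a) *Suppose that*
$$\sum_n(\sqrt{a_n}-\sqrt{b_n})^2\log^2n<\infty.\tag{4.11}$$
*Then for almost every $r$ the algorithm converges at every state. The same conclusion holds if $\Delta_n=O(n^{-\kappa})$ with $\kappa>\min\{\sigma,(1-\alpha)/2\}$.*

(b) *Let $0<\kappa<\min\{\sigma,(1-\alpha)/2\}$. There is a single pair of step size sequences with $\Delta_n=O(n^{-\kappa})$ that has the following property. Under (N), at every completely mixed state of every game, $(p_n,q_n)$ fails with probability one to converge to $(p^*,q^*)$.*

PROOF. (a) Fix $\tau$. By Lemma 4, (4.5) and (4.11), the measures of the sets $\{\omega:\varphi_j(\omega)>\tau/2\}$ are summable. So almost every $\omega$ lies in only finitely many of them. Let $\mathcal N$ be the union of the exceptional sets for $\tau=1,\frac12,\frac13,\dots$.

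By Lemma 2, for almost every $r$ each state is regular and has no frequency in $\mathcal N$. At such a state all late blocks are calm for $\vartheta=\frac12$, and Lemma 5 gives convergence.

If $\Delta_n=O(n^{-\kappa})$, then $(\sqrt{a_n}-\sqrt{b_n})^2=O(n^{-\alpha-2\kappa})$. Thus (4.11) holds when $\kappa>(1-\alpha)/2$. The case $\kappa>\sigma$ is Theorem 4.1(a).

(b) Put $\eta=N^{-\kappa}$. Starting at stage $N$, place one burst for each value $h=i\eta/k$ with $1\le i\le k^2/\eta$. The sum of the $\gamma_n$ over these bursts is $O(k^5N^{2\kappa})=o(N^{1-\alpha})$, so for large $k$ they fit in $[N,2N)$.

Given a completely mixed state, for every large $k$ one of these values of $h$ is within $\eta/k$ of $\pi/(2c\lambda)$. Since $\eta/\delta_N\to\infty$, Lemma 7 applies. ∎

Excursions from the optimal strategies may recur forever and still occupy a vanishing fraction of the stages. The last theorem locates this range. Put
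$$\mathcal A_n=\frac1n\sum_{i\le n}\big(|p_i-p^*|^2+|q_i-q^*|^2\big).$$

**THEOREM 4.3.**

(a) *If $\Delta_n=O(n^{-\kappa})$ with $\kappa>\sigma/2$, then for almost every $r$ we have $E\mathcal A_n\to0$ at every state.*

(b) *Let $0<\kappa<\sigma/2$. Fix $S,A,B,P$, the initial data and a noise law satisfying (N). There are step sizes with $\Delta_n=O(n^{-\kappa})$ such that, for almost every $r$ and at every completely mixed state, $\liminf\mathcal A_n>0$ with probability one. In particular $\liminf E\mathcal A_n>0$ there.*

PROOF. (a) On block $j$ we have $\mathcal H\le CN_j^{\sigma-2\kappa}$. By Lemma 4 and (4.5), the measure of $\{\varphi_j>\tau/2\}$ decays like a power of $j$. Hence
$$\sum_jj^{-1}\mathbf 1\{\varphi_j(\omega)>\tau/2\}<\infty\quad\text{for almost every }\omega.$$
By Kronecker's lemma the indices counted here have density zero. As in Theorem 4.2(a), it follows that for almost every $r$, at each state, the calm blocks for $\vartheta=\frac12$ and a sufficiently small $\tau$ have density one.

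Fix $m$. If a block and its $m$ predecessors are calm, Lemma 5 gives $E|z_n|^2\le Ce^{-m\tau/2}+o(1)$ on that block. The other blocks have density zero, and by (4.5) so do their stages. Let $m\to\infty$ and use Lemma 1.

(b) We choose the step sizes at random. Cut the stages into consecutive runs of length $1$, called *rounds*, and let $n_j$ be the first stage of round $j$. If $n_j\in[N,2N)$ and $k$ is large, put $\eta=N^{-\kappa}$. Independently for each round, choose a fair sign and a uniform $h\in[0,1]$. Put $\eta_n=\pm\eta$ on the initial run of length $h$, and $\eta_n=0$ on the rest of the round.

Fix a game and a completely mixed state. Note that $\delta_N=o(\eta^2)$.

*Step 1: a round expands every vector on average.* By (4.10), the product of the $T_n$ over a round is $U+O(\delta_N)$, where
$$U=U_\pm=e^{(1-h)J}e^{h(J\pm\eta F)}.$$
Since $J$ is skew-symmetric and $F$ is symmetric, $U_-=(U_+^T)^{-1}$. Therefore $U_\pm^TU_\pm=\exp(\pm2\eta X)$ for a symmetric matrix $X=X_h+O(\eta)$, where
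$$X_h=\int_0^he^{-sJ}Fe^{sJ}\,ds.$$
For a unit vector $z$ this gives
$$\log|U_\pm z|=\pm\eta\langle z,Xz\rangle+\eta^2\big(|X_hz|^2-\langle z,X_hz\rangle^2\big)+O(\eta^3).$$

The coefficient of $\eta^2$ is nonnegative. If it vanished for all $h$, then $X_hz\in\mathbb Rz$ for all $h$. Differentiating once and twice at $h=0$, and using $JF=-FJ$, we would get $Fz,\,FJz\in\mathbb Rz$. Since $F$ is invertible, this would give $Jz\in\mathbb Rz$, which is impossible for an invertible skew-symmetric map. By compactness there is $\mu_1>0$ such that, for large $k$,
$$E\log|Uz|\ge\mu_1\eta^2,\qquad\big|\log|Uz|\big|\le C\eta\qquad(|z|=1).\tag{4.12}$$

*Step 2: the algorithm follows these matrices.* Call a round *quiet* if the sum of $\xi_{n+1}\mathbf 1\{|z_n|\le\rho\}$ over each of its subintervals has norm at most $\delta_N$. By (4.9) and Azuma's inequality, the conditional probability that a round is not quiet is at most
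$$CN^2\exp\big(-\delta_N^2/(C\gamma_N)\big)\le N^{-10},$$
because $\alpha>2\sigma$. Also, $\sum|f_n|=O(N^{\alpha-1})=O(\delta_N)$ over a round.

Suppose that $|z_n|\le\rho/2$ at some stage of a quiet round. By (4.8) and the discrete Gronwall inequality, until the end of the round the process stays within $O(\delta_N)$ of the solution of $z_{i+1}=T_iz_i$ started from $z_n$. In particular its norm changes by $o(1)$, so (4.8) remains applicable. Moreover, every single step of the algorithm has size $O(\gamma_n/\varepsilon_n)=o(1)$. Hence, in a quiet round $j$,
$$z_{n_{j+1}}=Uz_{n_j}+O(\delta_N)\quad\text{if }|z_{n_j}|\le\rho/2,\tag{4.13}$$
$$|z_{n'}|\ge\min\{|z_n|,\rho/2\}-o(1)\quad\text{for }n_j\le n\le n'\le n_{j+1}.\tag{4.14}$$

*Step 3: the error is large with fixed probability.* Let $L=\lceil k^2/\eta^2\rceil$, and suppose that rounds $j,\dots,j+L-1$ lie in $[N,2N)$. Condition on everything before round $j$. We claim that, for a constant $0<\rho_1\le\rho/4$ and all large $k$,
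$$\Pr\big(|z_{n_{j+L}}|\ge\rho_1\big)\ge\mu_0/2.\tag{4.15}$$

Apply the matrices $T_n$ of these rounds to a fixed unit vector. By (4.12), the logarithm of its final norm is at least $\mu_1k^2/2$ plus a martingale of variance $O(k^2)$. So their product has norm at least $N$ with probability $1-o(1)$.

Put $Y_i=\log\big(\rho/(4|z_{n_i}|)\big)$, and let $i_0$ be the first $i\ge j$ with $Y_i\le0$. Lemma 6, applied conditionally on the step sizes, together with (4.14) gives
$$\Pr(i_0\le j+L)\ge\mu_0-o(1).\tag{4.16}$$

It remains to show that the error is unlikely to become small again. Fix $0<\epsilon<\sigma-2\kappa$, and let $i_1$ be the first $i\ge i_0$ with $|z_{n_i}|<N^{-\epsilon}$. For a small constant $t>0$, put $g(y)=e^{ty}-1-ty$ for $y\ge0$ and $g(y)=0$ for $y<0$. Then $g'\ge tg$, and $g''\le tg'+t^2$ almost everywhere. Let $Z_i=g(Y_i)$ if $i_0\le i\le i_1$ and rounds $j,\dots,i-1$ are quiet. Let $Z_i=0$ otherwise.

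By (4.14), $Z_{i+1}$ can be nonzero only if $i_0\le i<i_1$, the rounds up to $i$ are quiet, and $|z_{n_i}|\le\rho/2$. In that case (4.13) and $\delta_NN^\epsilon=o(\eta^2)$ give
$$Y_{i+1}\le Y_i-\log\big(|Uz_{n_i}|/|z_{n_i}|\big)+o(\eta^2),$$
where $U$ is independent of the earlier rounds. By (4.12) and Taylor's formula, the conditional mean of $g$ of the right side is at most
$$g(Y_i)-\tfrac12\mu_1\eta^2g'(Y_i)+C\eta^2\big(tg'(Y_i)+t^2\big).$$
Taking $t$ small, we obtain $\mu_2>0$ such that
$$EZ_{i+1}\le(1-\mu_2\eta^2)E[Z_i;\,i\ne i_1]+C\eta^2.$$
Since $Z_j=0$, it follows that
$$EZ_{j+L}\le C,\qquad\sum_{j\le i<j+L}E[Z_i;\,i=i_1]\le C\eta^2L\le Ck^2.$$

The value $g(Y_{i_1})$ is at least a positive power of $N$, and all these rounds are quiet with probability $1-o(1)$. The second bound therefore gives $\Pr(i_1<j+L)=o(1)$. The first bound and (4.16) now give, for fixed $y>0$,
$$\Pr(Y_{j+L}\le y)\ge\mu_0-C/g(y)-o(1).$$
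A large $y$ proves (4.15).

*Step 4: conclusion.* The number of rounds in $[N,2N)$ is of order $N^{1-\alpha}$. Each residue class modulo $L$ therefore contains at least $N^\epsilon$ of them. Apply (4.15) and Azuma's inequality within each class, and then the Borel–Cantelli lemma. With probability one, for all large $k$, all these rounds are quiet and a fraction at least $\mu_0/4$ of them start with $|z|\ge\rho_1$.

By (4.14), $|z_n|\ge\rho_1/2$ throughout such a round. The rounds in $[N,2N)$ contain comparable numbers of stages, so $\liminf\mathcal A_n>0$ with probability one.

For every $r$, this holds almost surely in the step sizes and the play jointly. By Fubini's theorem, almost every realization of the step sizes has the asserted property for almost every $r$. The statement about $E\mathcal A_n$ follows from Fatou's lemma. ∎

**REMARK.** The counterexamples use non-monotone step sizes and require a completely mixed state. We do not decide the cases of equality in the thresholds of Theorems 4.2 and 4.3, or the boundary case $\alpha+\sigma=1$.

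To illustrate the results, take $\alpha=0.7$ and $\beta=\sigma=0.25$, so that the three thresholds are distinct. The failures below are under (N).

- If $\kappa>0.25$, every game is learned.
- If $0.15<\kappa\le0.25$, any given game with a completely mixed state can be defeated, yet each pair of step size sequences learns almost every game.
- If $0.125<\kappa<0.15$, one pair defeats all such games, yet the time average of the mean square error vanishes in almost every game.
- If $0<\kappa<0.125$, even this time average can stay away from zero in almost every such game.
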